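# Blackwell comparison of Gaussian distributions on Riemannian symmetric spaces of non-positive curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Euclidean space, a Gaussian observation can be turned into one of any larger variance, by adding noise, without knowledge of its mean. This article asks whether the same holds on a simply connected Riemannian symmetric space of non-positive curvature, and answers the question for a single observation with known variances. If the space is not flat, a Markov kernel independent of the barycentre can turn the variance parameter $\tau^2$ into a different one $\sigma^2$ exactly when three conditions hold: the space is of complex type, $\sigma^2/\tau^2$ is an integer $k$, and $\tau$ does not exceed a threshold $\tau_k$. On each space of complex type, the thresholds are bounded away from zero and infinity. For the three-dimensional hyperbolic space of curvature $-1$, $\tau_2=1$ and $\tau_k^2\to\pi$. Whenever $\sigma>\tau$ and one of the conditions fails, there is a Bayesian decision problem in which the noisier observation is strictly better. This applies to every pair of distinct variances on hyperbolic spaces of dimension other than three, on real and quaternion positive-definite matrices of size at least two, and on Siegel domains. The proof rests on the complex zeros of the spherical transform of the Gaussian density.

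**keywords :** Gaussian distribution ; Symmetric space ; Comparison of experiments ; Spherical transform ; Bayesian inference

## 1 Introduction

What it means for one measurement to be better than another was made precise by Blackwell [1]. The first is at least as informative as the second if the second can be simulated from it, by a random procedure which does not involve the unknown parameter. Equivalently, the first does at least as well in every decision problem [1, 2]. The standard example is a pair of normal observations, where the simulation consists in adding independent normal noise.

Gaussian distributions on Riemannian manifolds were introduced by Pennec [3], and developed on symmetric spaces in [4]. On a symmetric space $M$ of non-positive curvature, they read

$$P(dx|\bar x,\sigma)=Z(\sigma)^{-1}\exp\left[-\frac{d^2(x,\bar x)}{2\sigma^2}\right]\mathrm{vol}(dx)\tag{1}$$

Said, Mostajeran and Heuveline [5] point out that the classical characterisations of the normal law may lead to different distributions in curved space. They retain (1) because of its link with maximum likelihood, and use it to model a noisy observation in Bayesian inference. This suggests a question which does not seem to have been raised: *is the observation with the smaller $\sigma$ the more informative one?* For heat kernels, the semigroup property gives a positive answer. For (1), the answer turns out to be negative, apart from an arithmetic family of exceptions.

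The closest earlier work is of two kinds. On the statistical side, Boll [6] and Torgersen [7] reduced the comparison of translation experiments to divisibility under convolution. Lehmann [8] observed that two uniform location families on the line are comparable only when the ratio of their lengths is an integer. The integers found below have the same origin, although the densities (1) are smooth and strictly positive.

On the geometric side, Da Costa, Mostajeran, Ortega and Said [9] computed the spherical transform of the Gaussian density on three-dimensional hyperbolic space, and found that it changes sign. For the hyperbolic plane, they observed sign changes numerically. Explicit formulae are available in the complex case, through noncolliding Brownian motion [10], Gaussian integrals [11], and spherical inversion [12]. No originality is claimed for formula (4) below. These works do not compare the information carried by different values of $\sigma$.

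The present article determines all comparable pairs, on every non-flat simply connected symmetric space of non-positive curvature. It concerns exact comparison, for one observation with known $\sigma$. Section 2 states the result and its consequences. Section 3 treats spaces of complex type, and Section 4 excludes all the others. Appendix A recalls the harmonic analysis which is used, and Appendix B contains the longer proofs.

## 2 Gaussian distributions and Blackwell's order

Paragraph 2.1 states the classification, in Propositions 2.1 and 2.2. Paragraph 2.2 gives its Bayesian meaning. Paragraph 2.3 turns it into a question about zeros of entire functions.

Throughout, $M=G/K$ is a simply connected symmetric space of non-positive curvature. It may have a Euclidean factor, but it is not flat. The notation is that of Appendix A, and $\mathrm{Hyp}(d)$ is the hyperbolic space of dimension $d$ and curvature $-1$.

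### 2.1 The classification

Write $\tau\succeq\sigma$ if there exists a Markov kernel $Q$ on $M$ such that

$$\int_M Q(x,\cdot)\,P(dx|\bar x,\tau)=P(\cdot\,|\bar x,\sigma)\qquad\text{for all }\bar x\in M\tag{2}$$

No invariance is required of $Q$. The space $M$ is of *complex type* if all its roots have multiplicity $2$. Equivalently, each non-flat irreducible factor is the quotient of a complex simple Lie group by a maximal compact subgroup.

**Proposition 2.1.** *Let $\sigma\neq\tau$. Then $\tau\succeq\sigma$ if and only if the following three conditions hold.*

*(i) $M$ is of complex type.*

*(ii) $\sigma^2=k\tau^2$ for an integer $k\geq2$.*

*(iii) $\tau\leq\tau_k(M)$, where $\tau_k(M)$ is the largest $\tau$ for which the function (6), with $t=(k-1)/\tau^2$, is non-negative on the positive Weyl chamber.*

**Proposition 2.2.** *If $M$ is of complex type, then*

$$0<\inf_k\tau_k(M)\leq\sup_k\tau_k(M)<\infty$$

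*For $M=\mathrm{Hyp}(3)$, one has $\tau_2=1$ and $\lim_{k\to\infty}\tau_k^2=\pi$.*

**Example 1 :** no two distinct variances are comparable on $\mathrm{Hyp}(d)$ for $d\neq3$, on real or quaternion positive-definite matrices of size at least two, or on a Siegel domain. Indeed, each of these has a root whose multiplicity is not $2$.

**Example 2 :** the space $\mathrm H(N)$ of complex positive-definite matrices, $N\geq2$, is of complex type. For $\tau$ small enough, $\tau\succeq\sigma$ exactly when $\sigma^2/\tau^2$ is an integer. For $\tau$ large enough, $\tau\succeq\sigma$ only when $\sigma=\tau$.

**Example 3 :** on $\mathrm{Hyp}(3)$, the variance can be doubled if and only if $\tau\leq1$. By Paragraph 3.1, this is done by moving from $x$ to a random point $y$, whose density with respect to volume is proportional to

$$(r\coth r-\tau^2)\,e^{-r^2/2\tau^2}\qquad r=d(x,y)$$

On the other hand, the variance can never be multiplied by $3/2$.

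### 2.2 Bayesian consequences

Le Cam's randomisation criterion [2], [13, Chapter 6] applies to dominated families on Polish spaces. It states that a kernel as in (2) exists if and only if the first family has Bayes risk no greater than the second, for every finitely supported prior and every loss function with finitely many decisions. Proposition 2.1 therefore gives the following.

**Proposition 2.3.** *Let $\tau<\sigma$, and assume one of (i)–(iii) fails. There exist a finitely supported prior for $\bar x$, a finite set of decisions and a loss function, such that one observation from $P(\bar x,\sigma)$ has strictly smaller Bayes risk than one observation from $P(\bar x,\tau)$.*

**Remark :** Proposition 2.1 also rules out a noising process with Gaussian marginals. Suppose a Markov process, with transition kernels independent of $\bar x$, has law $P(\bar x,\sigma(t))$ at time $t$, for every $\bar x$. Then $\sigma^2(t)/\sigma^2(s)$ is an integer for $s<t$. If $\sigma(t)$ is continuous, it must be constant. ■

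**Remark :** when $\tau\succeq\sigma$, the comparison extends to independent samples of any size, by applying $Q$ to each observation. Whether further pairs become comparable for larger samples is not decided here. The size of the advantage in Proposition 2.3 is not estimated either. ■

### 2.3 From kernels to zeros

Put $P_\sigma=P(o,\sigma)$, and consider the entire function

$$F_\sigma(\lambda)=Z(\sigma)\hat P_\sigma(\lambda)=\int_M\exp\left[-\frac{d^2(o,x)}{2\sigma^2}+\langle\lambda+\rho,a(x)\rangle\right]\mathrm{vol}(dx)\qquad\lambda\in\mathfrak a_{\mathbb C}\tag{3}$$

The following is the analogue of Boll's criterion. Since $G$ is not amenable, the usual averaging argument is replaced by a uniqueness argument.

**Proposition 2.4.** *One has $\tau\succeq\sigma$ if and only if $P_\sigma=P_\tau*\nu$ for some $K$-invariant probability distribution $\nu$. In this case, every zero of $F_\tau$ in $\mathfrak a_{\mathbb C}$ is a zero of $F_\sigma$.*

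**Proof :** given $\nu$, the kernel $Q(g\cdot o,\cdot)=g_*\nu$ satisfies (2).

Conversely, let $Q$ satisfy (2), and write $T_\sigma f(\bar x)=\int f\,dP(\bar x,\sigma)$. For continuous, compactly supported $f\geq0$, one has $T_\tau(Qf)=T_\sigma f$. Integrating over $\bar x$ shows that the bounded function $Qf$ is integrable, so it lies in $L^2(M)$. By (A2), $T_\tau$ is injective on $L^2(M)$, because a non-zero analytic function on $i\mathfrak a$ vanishes only on a null set. Thus any two solutions of (2) agree at almost every $x$.

For $g\in G$, the kernel $(x,B)\mapsto Q(g\cdot x,g\cdot B)$ is another solution. Put $\nu_g(B)=Q(g\cdot o,g\cdot B)$. It follows that $\nu_{gh}=\nu_h$, for each $g$ and almost every $h$. By Fubini's theorem, $\nu_g$ is almost everywhere equal to a fixed $\nu$. This is $K$-invariant, since $\nu_{gk}(B)=\nu_g(k\cdot B)$ for $k\in K$. Now (2) gives $P_\sigma=P_\tau*\nu$.

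For real $\lambda$, Tonelli's theorem gives $\hat P_\sigma(\lambda)=\hat P_\tau(\lambda)\hat\nu(\lambda)$, so $\hat\nu(\lambda)$ is finite. Since $|\varphi_\lambda|\leq\varphi_{\mathrm{Re}\,\lambda}$, the identity extends to all complex $\lambda$. ■

## 3 The complex case

In this section, $M$ is of complex type. Paragraph 3.1 finds the only possible $\nu$, so that the question becomes one of positivity. Paragraphs 3.2 and 3.3 study the thresholds, and prove Proposition 2.2.

### 3.1 The kernel

Let $n$ be the number of positive roots, so $\rho$ is the sum of these $n$ vectors, and put

$$V(y)=\prod_{\alpha\in\Delta_+}\langle\alpha,y\rangle\qquad D(y)=\prod_{\alpha\in\Delta_+}\sinh\langle\alpha,y\rangle=2^{-n}\sum_{w\in W}\mathrm{sgn}(w)\,e^{\langle w\rho,y\rangle}$$

Inserting the last expression into (A3) and completing the square,

$$F_\sigma(\lambda)=c(\sigma)\,e^{\sigma^2\langle\lambda,\lambda\rangle/2}\,\frac{D(\sigma^2\lambda)}{V(\lambda)}\qquad c(\sigma)>0\tag{4}$$

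**Remark :** on $\mathrm{Hyp}(3)$, this is a multiple of $e^{\sigma^2\lambda^2/2}\sinh(\sigma^2\lambda)/\lambda$. The last factor is proportional to the Laplace transform of the uniform law on $[-\sigma^2,\sigma^2]$, which explains the link with Lehmann's example. ■

For an integer $k\geq2$, let $L_k=\{-(k-1),-(k-3),\ldots,k-1\}$, and define $W$-invariant non-negative integers $c_\mu$ by

$$\chi(y)=\frac{D(ky)}{D(y)}=\prod_{\alpha\in\Delta_+}\sum_{l\in L_k}e^{l\langle\alpha,y\rangle}=\sum_\mu c_\mu e^{\langle\mu,y\rangle}\tag{5}$$

Finally, consider the alternating function

$$U_t(x)=\sum_\mu c_\mu\,V(x-\mu)\,e^{-|x-\mu|^2/2t}\qquad x\in\mathfrak a\tag{6}$$

**Proposition 3.1.** *Let $\sigma\neq\tau$. Then $\tau\succeq\sigma$ if and only if $\sigma^2=k\tau^2$ for an integer $k\geq2$, and $U_t\geq0$ on $C_+$ for $t=(k-1)/\tau^2$.*

**Proof :** by (4), the zero set of $F_\sigma$ is the union of the hyperplanes $\sigma^2\langle\alpha,\lambda\rangle\in i\pi\mathbb Z\setminus\{0\}$. It contains the zero set of $F_\tau$ only if $\sigma^2/\tau^2$ is an integer $k$. In this case, up to a positive factor,

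$$F_\sigma(\lambda)/F_\tau(\lambda)=e^{(k-1)\tau^2\langle\lambda,\lambda\rangle/2}\chi(\tau^2\lambda)$$

The polynomial $V$ is harmonic, so its average under an isotropic normal law is its value at the mean. Hence $\int U_t(x)e^{\langle\xi,x\rangle}dx$ is a positive multiple of $V(\xi)\chi(\xi)e^{t\langle\xi,\xi\rangle/2}$.

Take $\xi=\tau^2\lambda$ and apply (A3). The $K$-invariant function with profile $U_t(y/\tau^2)/D(y)$ has spherical transform a positive multiple of $F_\sigma/F_\tau$. By injectivity of the transform, its normalisation is the only finite $K$-invariant signed measure $\nu$ with $P_\sigma=P_\tau*\nu$. It remains to apply Proposition 2.4. ■

### 3.2 Bounding the thresholds

**Lemma 3.1.** *If $U_t\geq0$ on $C_+$, then $U_{t'}\geq0$ on $C_+$ for every $t'>t$.*

**Proof :** let $p_t$ be the heat kernel of $\mathfrak a$, with covariance $t$ times the identity. Since $V$ is harmonic and homogeneous, $V(-\partial)p_t=t^{-n}Vp_t$. Thus $U_t$, multiplied by a power of $t$, solves the heat equation. Being alternating, it evolves on $C_+$ through the kernel $\sum_w\mathrm{sgn}(w)p_{t'-t}(x-wx')$. By the reflection principle, this is the Dirichlet heat kernel of $C_+$, which is non-negative. ■

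The values of $\tau$ which satisfy the positivity condition therefore form an interval, closed in $(0,\infty)$. Let $\tau_k(M)$ be its supremum. The following lemmas show that it is neither empty nor unbounded.

With $s=1/t=\tau^2/(k-1)$, the function $U_t(ty)$ has the same sign as

$$u(y)=\sum_\mu c_\mu\,V(y-s\mu)\,e^{\langle\mu,y\rangle-s|\mu|^2/2}\tag{7}$$

**Lemma 3.2.** *There exists $\tau_0(M)>0$ such that $u>0$ on $C_+$, for all $k\geq2$ and $\tau\leq\tau_0(M)$.*

This is proved in Appendix B.1.

**Lemma 3.3.** *For each simple root $\alpha$, one has $|\alpha|\,\tau_k(M)\leq\tau_k(\mathrm{Hyp}(3))<\infty$.*

**Proof :** choose $Y\perp\alpha$ with $\langle\beta,Y\rangle>0$ for all other positive roots $\beta$. If $x=\langle\alpha,y\rangle>0$, then $y+hY\in C_+$ for large $h$. As $h\to\infty$, the dominant terms of $u(y+hY)$ come from $\mu=(k-1)(\rho-\alpha)+l\alpha$, with $l\in L_k$. Since $\rho-\alpha\perp\alpha$, positivity of $u$ implies

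$$\sum_{l\in L_k}(x-s|\alpha|^2l)\,e^{lx-s|\alpha|^2l^2/2}\geq0\qquad\text{for }x>0$$

This is the condition for $\mathrm{Hyp}(3)$, with $|\alpha|\tau$ in place of $\tau$. On $\mathrm{Hyp}(3)$,

$$U_t(x)=\sum_{l\in L_k}\psi(x-l)\qquad\psi(z)=ze^{-z^2/2t}\tag{8}$$

which is negative at $x=k-3/2$ when $t$ is small. ■

### 3.3 Three-dimensional hyperbolic space

**Lemma 3.4.** *On $\mathrm{Hyp}(3)$, $\tau_2=1$ and $\tau_k^2\to\pi$.*

**Proof :** for $k=2$, (7) is a positive multiple of $y\cosh y-\tau^2\sinh y$. This is non-negative for all $y>0$ exactly when $\tau\leq1$.

Now fix $\tau$ and let $k\to\infty$. Write (8) as $\Theta+T$, where $\Theta$ is the same sum taken over all integers $l\equiv k-1\pmod 2$, and

$$T(x)=\sum_{l=k+1,\,k+3,\ldots}\big[\psi(l-x)-\psi(l+x)\big]$$

By Poisson summation, and $|\sin m\pi x|\leq m|\sin\pi x|$, uniformly in $x$,

$$\Theta(x)=(-1)^{k-1}\pi\sqrt{2\pi}\;t^{3/2}\,e^{-(k-1)\pi^2/2\tau^2}\,\sin(\pi x)\,(1+o(1))$$

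Assume $\tau^2>\pi$. At one of the points $x=1/2$ and $x=3/2$, $\Theta$ is negative. There, $T=O(ke^{-(k-1)\tau^2/2})$ is negligible in comparison, so $U_t(x)<0$ for large $k$.

Assume $\tau^2<\pi$. For $x\geq k-1$, all terms of (8) are non-negative. For $0<x\leq k-1$ and $l\geq k+1$, convexity in $x$ gives

$$\log\frac{l+x}{l-x}\leq x\,\frac{\log(l-1)}{l-2}\leq\tau^2x$$

when $k$ is large. Since $2l/t\geq2\tau^2$, it follows that $\psi(l+x)\leq e^{-\tau^2x}\psi(l-x)$. Keeping only $l=k+1$,

$$T(x)\geq e^{-(k+1)^2/2t}(1-e^{-\tau^2x})\geq c\,e^{-(k-1)\tau^2/2}\min(x,1)$$

with $c>0$ depending only on $\tau$. This exceeds $|\Theta(x)|$ for large $k$, uniformly in $x$. ■

Lemmas 3.2 to 3.4 prove Proposition 2.2.

## 4 The remaining spaces

This section shows that, unless $M$ is of complex type, $F_\tau$ has a zero which is not a zero of $F_\sigma$. Paragraph 4.1 reduces the problem to rank one. Paragraph 4.2 treats hyperbolic spaces of odd dimension, and Paragraph 4.3 the other spaces of rank one. Paragraph 4.4 concludes.

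### 4.1 Descent to rank one

Let $\alpha$ be a simple root. It determines a totally geodesic subspace $M_\alpha$ of rank one, with multiplicities $m_\alpha$ and $m_{2\alpha}$. Let $F^\alpha_\sigma$ be the function (3) for $M_\alpha$. Put $\Delta'=\Delta_+\setminus\{\alpha,2\alpha\}$, and write $\rho=\rho_\alpha+\rho'$, where $\rho'\perp\alpha$ is the contribution of $\Delta'$. Choose $Y\perp\alpha$ with $\langle\beta,Y\rangle>0$ for $\beta\in\Delta'$.

**Lemma 4.1.** *There exist positive numbers $C_\sigma(s)$ such that, locally uniformly in $z\in\mathbb C$,*

$$\lim_{s\to\infty}\frac{F_\sigma(sY-\rho'+z\alpha)}{C_\sigma(s)}=F^\alpha_\sigma(z\alpha)\tag{9}$$

This is proved in Appendix B.2. The complex lines in (9) do not depend on $\sigma$. By Hurwitz's theorem, each zero of $F^\alpha_\tau$ is a limit of zeros of $F_\tau$ on these lines, which gives the following.

**Proposition 4.1.** *If every zero of $F_\tau$ is a zero of $F_\sigma$, then every zero of $F^\alpha_\tau$ is a zero of $F^\alpha_\sigma$.*

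In the next two paragraphs, $M$ has rank one. Rescaling the metric multiplies $\sigma$ and $\tau$ by the same factor, so one may assume $|\alpha|=1$ and identify $\mathfrak a$ with $\mathbb R$. Put $p=m_\alpha$ and $q=m_{2\alpha}$. Either $q=0$, or $q$ is odd and $p$ is even. Finally, let $\kappa=\sigma^2/\tau^2$.

### 4.2 Hyperbolic spaces of odd dimension

**Proposition 4.2.** *Let $q=0$ and $p=2j$, with $j\geq2$. If $\kappa\neq1$, some zero of $F_\tau$ is not a zero of $F_\sigma$.*

**Proof :** let $S_\sigma(z)=\mathbb E[\sinh^j(z+\sigma\xi)]$, with $\xi$ standard normal.

*The zeros of $S_\sigma$ are simple and imaginary.* Indeed, $i^{-j}S_\sigma(iy)$ is a real trigonometric polynomial of degree $j$, which the heat flow $e^{t\partial^2/2}$ carries to $\sin^jy$ at time $t=\sigma^2$. At time $\sigma^2-\varepsilon$, near $0$ and near $\pi$, the solution is approximated by a rescaled Hermite polynomial of degree $j$. It therefore has $2j$ sign changes on the circle. The heat flow on the circle does not increase the number of sign changes [14]. So the initial polynomial has $2j$ sign changes, which account for all its zeros. The zero set $\mathcal Z_\sigma$ of $S_\sigma$ is invariant under translation by $i\pi$, and finite modulo $i\pi$.

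*Location of the zeros of $F_\sigma$.* By induction on $j$,

$$\sinh^{2j}r\left(\frac1{\sinh r}\frac d{dr}\right)^je^{\lambda r}=e^{\lambda r}\left[\lambda^j\sinh^jr-\frac{j-1}2\lambda^{j-1}(\sinh^jr)'+\cdots\right]$$

where the omitted terms are lower powers of $\lambda$, multiplied by Laurent polynomials in $e^r$. Integrate against $e^{-r^2/2\sigma^2}$ over $\mathbb R$, and use (A6). Up to a factor which does not vanish for large $\lambda$, $F_\sigma(\lambda)$ equals

$$S_\sigma(\sigma^2\lambda)-\frac{j-1}{2\lambda}S_\sigma'(\sigma^2\lambda)+O(\lambda^{-2})\qquad|\mathrm{Re}\,\lambda|\leq1$$

Since the zeros of $S_\sigma$ are simple, the large zeros of $F_\sigma$ in this strip satisfy

$$\sigma^2\lambda-\frac{j-1}{2\lambda}\in\mathcal Z_\sigma+O(\lambda^{-2})\tag{10}$$

and, by Rouché's theorem, every large element of $\mathcal Z_\sigma$ arises in this way.

*Comparison.* Fix $z_0\in\mathcal Z_\tau$, and let $\lambda_\ell$ be the zero of $F_\tau$ attached to $z_0+i\pi\ell$. If all the $\lambda_\ell$ were zeros of $F_\sigma$, then (10) would give

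$$\kappa(z_0+i\pi\ell)+\frac{(\kappa-1)(j-1)}{2\lambda_\ell}\in\mathcal Z_\sigma+O(\ell^{-2})$$

If $\kappa$ is irrational, this contradicts the density of $\kappa\ell$ modulo $1$. If $\kappa$ is rational, let $\ell\to\infty$ through multiples of its denominator. Then $\kappa z_0\in\mathcal Z_\sigma$, and so $(\kappa-1)(j-1)/\lambda_\ell=O(\ell^{-2})$. This is false, since $\lambda_\ell$ is of order $\ell$. ■

### 4.3 The other spaces of rank one

Assume now that $p$ is odd or $q>0$. Put $b=(p+q)/2$. Let $\omega=\pi$ if $q=0$, and $\omega=\pi/2$ if $q>0$.

**Lemma 4.2.** *There exist an integer $m\geq1$, independent of $\sigma$, and non-zero constants $c_1(\sigma),c_2(\sigma)$, such that*

$$F_\sigma(\lambda)=c_1\lambda^{-b}e^{\sigma^2(\lambda+\rho)^2/2}(1+o(1))+c_2\lambda^{-m-1}e^{i\omega\lambda}(1+o(1))\tag{11}$$

*uniformly as $\mathrm{Im}\,\lambda\to+\infty$ with $\mathrm{Re}\,\lambda-\mathrm{Im}\,\lambda$ bounded.*

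This is proved in Appendix B.3. The first term comes from a saddle point, and the second from a complex singularity of the Abel transform. Zeros occur where the two balance, and this place depends on $\sigma$.

**Proposition 4.3.** *Let $p$ be odd or $q>0$. If $\kappa\neq1$, some zero of $F_\tau$ is not a zero of $F_\sigma$.*

**Proof :** the ratio of the two main terms in (11) is $-e^{E_\sigma(\lambda)}$, where

$$E_\sigma(\lambda)=\sigma^2(\lambda+\rho)^2/2-i\omega\lambda+(m+1-b)\log\lambda+\text{constant}$$

In the variable $w=\tau^2(\lambda+\rho)^2/2$, one has $E_\tau=w+O(|w|^{1/2})$ and $dE_\tau/dw\to1$. By Rouché's theorem, $E_\tau=2\pi i\ell$ has a solution $w_\ell=2\pi i\ell+O(\sqrt\ell)$. It corresponds to $\lambda=(1+i)\sqrt{2\pi\ell}/\tau+O(1)$, which lies in the region of Lemma 4.2.

On the disc $|w-w_\ell|\leq1$, the quotient of $F_\tau$ by its second main term is $1-e^{w-w_\ell}+o(1)$. Therefore, $F_\tau$ has a zero $\lambda_\ell$ with $\mathrm{Re}\,E_\tau(\lambda_\ell)\to0$. At this zero,

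$$\mathrm{Re}\,E_\sigma(\lambda_\ell)=\kappa\,\mathrm{Re}\,E_\tau(\lambda_\ell)+(1-\kappa)\,\omega\,\mathrm{Im}\,\lambda_\ell+O(\log\ell)$$

which tends to $+\infty$ or $-\infty$. One term of (11) then dominates the other, so $F_\sigma(\lambda_\ell)\neq0$ for large $\ell$. ■

### 4.4 Proof of Proposition 2.1

Let $\tau\succeq\sigma$, with $\sigma\neq\tau$. By Propositions 2.4 and 4.1, every zero of $F^\alpha_\tau$ is a zero of $F^\alpha_\sigma$, for each simple root $\alpha$. Propositions 4.2 and 4.3 leave only the possibility $m_\alpha=2$, $m_{2\alpha}=0$. Every indivisible root is conjugate under $W$ to a simple root, so $M$ is of complex type. For such $M$, Proposition 3.1 and Paragraph 3.2 show that (ii) and (iii) are necessary and sufficient. ■

## A Harmonic analysis on symmetric spaces

Let $G$ be the product of the translation group of the Euclidean factor of $M$ with the identity component of the isometry group of the remaining factor. Let $K$ be the stabiliser of $o\in M$, and $\mathfrak a\subset T_oM$ a maximal Abelian subspace. Roots are regarded as vectors in $\mathfrak a$, whose scalar product is extended bilinearly to $\mathfrak a_{\mathbb C}$. The positive roots, their multiplicities, the Weyl group and the positive chamber are denoted $\Delta_+$, $m_\alpha$, $W$ and $C_+$. As usual, $\rho=\frac12\sum m_\alpha\alpha$.

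With the Iwasawa decomposition $G=\mathcal NAK$, define $a(x)\in\mathfrak a$ by $x\in\mathcal Ne^{a(x)}\cdot o$. The spherical functions, and the transform of a $K$-invariant measure, are

$$\varphi_\lambda(x)=\int_Ke^{\langle\lambda+\rho,a(k\cdot x)\rangle}dk\qquad\hat\nu(\lambda)=\int_M\varphi_\lambda\,d\nu$$

The following facts are classical [15, Chapter IV], [16, Chapter III], [17].

**(A1)** The transform turns convolution into multiplication. A finite $K$-invariant signed measure is determined by its transform on $i\mathfrak a$.

**(A2)** Under the Plancherel isomorphism of $L^2(M)$, convolution with a $K$-invariant integrable function becomes multiplication by its transform on $i\mathfrak a$. The Plancherel measure is absolutely continuous.

**(A3)** If $M$ is of complex type, the $K$-invariant function with value $f(y)$ at $e^y\cdot o$ has transform $c\,V(\lambda)^{-1}\int_{\mathfrak a}f(y)D(y)e^{\langle\lambda,y\rangle}dy$, where $c>0$.

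**(A4)** Let $\bar{\mathcal N}$ be opposite to $\mathcal N$, and define $h(n)\in\mathfrak a$, for $n\in\mathcal N$, by $n\in\bar{\mathcal N}e^{h(n)}K$. For $H\in\mathfrak a$, one has $d(o,e^Hn\cdot o)\geq|H+h(n)|$. Moreover, $h(n)\to0$ implies that $n$ tends to the identity.

To see the last point, take a unit vector $Y_0\in C_+$. Then $\langle Y_0,h(n)\rangle$ is the value at $n\cdot o$ of the sum of the two Busemann functions of the geodesic $e^{tY_0}\cdot o$. This sum is convex, non-negative and $A$-invariant, and vanishes exactly on $A\cdot o$. Finally, $d(n\cdot o,A\cdot o)\geq d(o,n\cdot o)/2$.

**(A5)** Let $\mathcal N'\subset\mathcal N$ correspond to the roots $\Delta'$ of Paragraph 4.1. By the Gindikin–Karpelevich formula, $\int_{\mathcal N'}e^{-\langle\lambda+\rho,h(n)\rangle}dn$ converges when $\langle\lambda,\beta\rangle>0$ for all $\beta\in\Delta'$, and is a product of Gamma quotients. By Stirling's formula, it is asymptotic to

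$$c\prod_{\beta\in\Delta'\text{ indivisible}}\langle\lambda,\beta\rangle^{-(m_\beta+m_{2\beta})/2}\qquad c>0$$

when all these $\langle\lambda,\beta\rangle$ tend to $+\infty$.

**(A6)** On $\mathrm{Hyp}(2j+1)$, at distance $r$ from $o$,

$$\varphi_\lambda=c\prod_{l=0}^{j-1}(\lambda^2-l^2)^{-1}\left(\frac1{\sinh r}\frac d{dr}\right)^j\cosh\lambda r$$

**(A7)** In rank one, with $|\alpha|=1$, the radial function $f(\cosh r)$ has transform $c\int_{\mathbb R}\mathcal A(u)e^{\lambda u}du$, where $\mathcal A$ is the Abel transform

$$\mathcal A(u)=\int_{\mathbb R^p\times\mathbb R^q}f\Big(\big[(\cosh u+|X|^2)^2+|Z|^2\big]^{1/2}\Big)\,dX\,dZ$$

## B Proofs for Sections 3 and 4

### B.1 Proof of Lemma 3.2

Constants depend only on $M$, and $\tau\leq1$. Since $V$ is harmonic, (7) can be written

$$u(y)=\mathbb E\big[(V\chi)(y+i\xi)\big]$$

where $\xi$ is centred normal in $\mathfrak a$, with covariance $s$ times the identity. Moreover, $V\chi(y)=\Phi(y)D(ky)$, where $\Phi=V/D$.

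Choose $\varepsilon>0$ with $2\varepsilon|\alpha|\leq\pi/2$ for all roots. Put $R(y)=\sum_\alpha|\langle\alpha,\mathrm{Re}\,y\rangle|$. On the tube $|\mathrm{Im}\,y|\leq2\varepsilon$, the function $\Phi$ is holomorphic and zero-free, and has bounded logarithmic gradient. There, $|\Phi(y)|$ is comparable to $e^{-R(y)}\prod_\alpha(1+|\langle\alpha,\mathrm{Re}\,y\rangle|)$.

Let $|\mathrm{Im}\,y|\leq\varepsilon$. By (5), $|\chi(y+i\xi)|\leq k^ne^{(k-1)R(y)}$. Hence the region $|\xi|>\varepsilon$ contributes to $u(y)$ at most

$$Ck^ne^{-\varepsilon^2/3s}\,|\Phi(y)|\,e^{kR(y)}\tag{12}$$

On the ball $|\xi|\leq\varepsilon$, expand $D(k(y+i\xi))$ as a sum over $W$. In the term indexed by $w$, translate the ball by $isk\,w\rho$, applying Cauchy's theorem along each chord parallel to $w\rho$. Since $sk\leq2\tau^2$, the boundary terms are again bounded by (12). The translated integral is

$$e^{k\langle w\rho,y\rangle-sk^2|\rho|^2/2}\;\mathbb E\big[\Phi(y+i\xi-sk\,w\rho)\,;\,|\xi|\leq\varepsilon\big]$$

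and the expectation equals $\Phi(y)(1+O(\tau))$, because $s\leq\tau^2$.

Now $1/s=(k-1)/\tau^2$ and $sk^2\leq4(k-1)\tau^2$. For small $\tau$, it follows that $k^ne^{-\varepsilon^2/3s}e^{sk^2|\rho|^2/2}=O(\tau)$, uniformly in $k$. Therefore,

$$e^{sk^2|\rho|^2/2}\,u(y)/\Phi(y)=D(ky)+O\big(\tau e^{kR(y)}\big)\tag{13}$$

It remains to divide by $D(ky)$, which vanishes on the walls. Since $u$ is alternating, the quotient $\Psi$ of the left-hand side of (13) by $D(ky)$ is holomorphic for $|\mathrm{Im}\,y|\leq\varepsilon/k$.

Fix a unit vector $\eta\in C_+$. For real $y_0$, put $y=y_0+z\eta/k$, with $|z|\leq\varepsilon$. Each of the $n$ linear functions $\langle\alpha,y\rangle$ vanishes at one value of $z$. Some circle centred at $0$, of radius less than $\varepsilon$, stays at distance at least $\varepsilon/(2n+2)$ from these values. On this circle, $|D(ky)|\geq c\,e^{kR(y)}$, so (13) gives $|\Psi-1|\leq C\tau$. By the maximum principle, $|\Psi(y_0)-1|\leq C\tau$. Thus $u>0$ on $C_+$ as soon as $\tau$ is small, independently of $k$. ■

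### B.2 Proof of Lemma 4.1

If $\Delta'$ is empty, then $M=\alpha^\perp\times M_\alpha$ and the claim is immediate. Otherwise, write $\mathcal N=\mathcal N_\alpha\mathcal N'$. The group $A\mathcal N_\alpha$ acts simply transitively on the totally geodesic product $\alpha^\perp\times M_\alpha$. Each $x\in M$ is uniquely $ln\cdot o$, with $l\in A\mathcal N_\alpha$ and $n\in\mathcal N'$. In these coordinates, the volume is the product of the left Haar measures, and $a(x)=a(l\cdot o)$.

Let $l\cdot o=(Z,x')\in\alpha^\perp\times M_\alpha$, and put $H=Z+d(o,x')\alpha/|\alpha|$. Then $l=k_1e^Hk_2$, where $k_1,k_2\in K$ belong to the rank-one subgroup of $\alpha$. These normalise $\mathcal N'$ and preserve its Haar measure. So the integral of $e^{-d^2(o,x)/2\sigma^2}$ over $\mathcal N'$ is $e^{-|H|^2/2\sigma^2}J(H)$, where

$$J(H)=\int_{\mathcal N'}\exp\left[-\frac{d^2(o,e^Hn\cdot o)-|H|^2}{2\sigma^2}\right]dn$$

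Substitute $Z=s\sigma^2Y+Z_0$, so that $H=s\sigma^2Y+H_0$ with $H_0=Z_0+d(o,x')\alpha/|\alpha|$. From (3), $F_\sigma(sY-\rho'+z\alpha)$ is a constant multiple of

$$e^{s^2\sigma^2|Y|^2/2}\int_{\alpha^\perp}\int_{M_\alpha}e^{-|H_0|^2/2\sigma^2}\,e^{\langle z\alpha+\rho_\alpha,a(x')\rangle}\,J(H)\,\mathrm{vol}(dx')\,dZ_0$$

Let $\gamma=\frac12\dim\mathcal N'$. By dominated convergence, it is enough to show that $s^\gamma J(H)\leq Ce^{C|H_0|}$ for large $s$, and that $s^\gamma J(H)$ converges to a positive limit independent of $H_0$.

*The bound.* By (A4),

$$J(H)\leq I(H):=\int_{\mathcal N'}e^{-\langle H,h(n)\rangle/\sigma^2}dn$$

If $|H_0|\leq\delta s$, with $\delta$ small, (A5) gives $I(H)\leq Cs^{-\gamma}$.

If $|H_0|>\delta s$, consider the set $\{n:d(o,e^Hn\cdot o)\leq R\}$. It is empty for $R<|H|$. Otherwise, it lies in $\{n:d(o,n\cdot o)\leq2R\}$, which has Haar measure $O(e^{CR})$. Integrating over $R$ gives $J(H)\leq Ce^{C|H|}$. This suffices, since both $s$ and $|H|$ are $O(|H_0|)$.

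*The limit.* Fix $H_0$. By (A5), $s^\gamma I(H)$ has a positive limit independent of $H_0$. It remains to prove $J(H)/I(H)\to1$.

Consider the probability distribution $e^{-\langle H,h(n)\rangle/\sigma^2}dn/I(H)$. Under it, $h(n)$ has Laplace transform $I(H-\sigma^2\zeta)/I(H)$, which tends to $1$ for every $\zeta\in\mathfrak a$. By (A4), $n$ tends to the identity in probability. By bounded convergence, it is now enough to show that the non-negative quantity

$$d^2(o,e^Hn\cdot o)-|H|^2-2\langle H,h(n)\rangle\tag{14}$$

tends to zero when $s\to\infty$ and $n$ tends to the identity.

Write $n\cdot o=\bar n'\bar n_\alpha e^{h(n)}\cdot o$, where $\bar n'\in\bar{\mathcal N}'$ and $\bar n_\alpha\in\bar{\mathcal N}_\alpha$ both tend to the identity. The element $e^H\bar n'e^{-H}$ moves $o$ by $O(e^{-cs})$. Removing it changes the squared distance in (14) by $O(se^{-cs})$. There remains the point

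$$\big(e^{H_0}\bar n_\alpha e^{-H_0}\big)\,e^{H+h(n)}\cdot o\;\in\;\alpha^\perp\times M_\alpha$$

Its first coordinate is that of $e^{H+h(n)}\cdot o$. Its second coordinate is bounded, and differs from that of $e^{H+h(n)}\cdot o$ by $o(1)$. Its squared distance to $o$ is therefore $|H+h(n)|^2+o(1)$. Since $h(n)\to0$, (14) tends to zero. ■

### B.3 Proof of Lemma 4.2

Apply (A7) to $f(z)=\exp(-\mathrm{acosh}^2(z)/2\sigma^2)$, which is holomorphic on $\mathbb C\setminus(-\infty,-1]$. Three properties of $\mathcal A$ are needed.

**(a)** $\mathcal A$ extends to an even holomorphic function on $\mathbb C\setminus\{iy:|y|\geq\omega\}$.

**(b)** $\mathcal A(u)\sim c\,u^{-b}e^{\rho u-u^2/2\sigma^2}$, with $c>0$, as $u\to\infty$ with $|\mathrm{Im}\,u|\leq3\,\mathrm{Re}\,u$.

**(c)** Near $i\omega$, $\mathcal A(u)=\mathcal A_0(u)+(u-i\omega)^m\mathcal A_1(u)\log(u-i\omega)$. Here, $\mathcal A_0$ and $\mathcal A_1$ are holomorphic, $\mathcal A_1(i\omega)\neq0$, and the integer $m\geq1$ depends only on $p$ and $q$.

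*Proof of (a) and (b).* Rescaling $X$ and $Z$ in (A7) gives

$$\mathcal A(u)=(\cosh u)^\rho\int_0^\infty f(e^v\cosh u)\,\pi_0(dv)\tag{15}$$

where $\pi_0$ is the image of Lebesgue measure under $v=\frac12\log[(1+|X|^2)^2+|Z|^2]$. The mass $\pi_0([0,v])$ is asymptotic to $cv^b$ at zero, and is $O(e^{\rho v})$ at infinity.

For $\mathrm{Re}\,u>0$, the number $w=e^v\cosh u$ avoids $[-1,1]$. Therefore, $\mathrm{acosh}(w)$ continues from the positive real axis as

$$u+v+\log(1+e^{-2u})+\log\frac{1+\sqrt{1-w^{-2}}}2$$

with principal branches. The last two terms are locally bounded in $u$, and are $O(e^{-2\mathrm{Re}\,u})$ at infinity, uniformly in $v$. Thus (15) continues $\mathcal A$ to the right half-plane. Up to an exponentially small relative error, it equals

$$2^{-\rho}e^{\rho u-u^2/2\sigma^2}\int_0^\infty e^{-uv/\sigma^2-v^2/2\sigma^2}\pi_0(dv)$$

in the sector of (b), so (b) follows from Watson's lemma.

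In the strip $|\mathrm{Im}\,u|<\omega$, holomorphy follows from (A7) if $q=0$, since $\cosh u\notin(-\infty,-1]$. It follows from (15) if $q>0$, since $\mathrm{Re}\cosh u>0$. Evenness completes (a).

*Proof of (c).* Let $g$ be holomorphic off $(-\infty,0]$ and rapidly decreasing towards $+\infty$. Assume that $g(w)=g_0(w)+w^{1/2}g_1(w)$ near $0$, with $g_0,g_1$ holomorphic and $g_1(0)\neq0$. For odd $d$, put $g^{[d]}(w)=\int_{\mathbb R^d}g(w+|X|^2)dX$. Its jump across the cut, at $w=-\varepsilon$, is

$$2i\,\varepsilon^{(d+1)/2}\int_{|X|<1}(1-|X|^2)^{1/2}\,g_1\big(-\varepsilon(1-|X|^2)\big)\,dX$$

This is holomorphic in $\varepsilon$, and vanishes to order exactly $(d+1)/2$. Subtracting the jump, multiplied by $(2\pi i)^{-1}\log w$, leaves a bounded function with no jump. Therefore,

$$g^{[d]}(w)=\text{holomorphic}+w^{(d+1)/2}\,g_2(w)\log w\qquad g_2(0)\neq0\tag{16}$$

with $g_2$ holomorphic.

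If $q=0$ and $p$ is odd, take $g(w)=f(w-1)=\exp[(\pi-\arccos(1-w))^2/2\sigma^2]$. This has the required form, since $\arccos(1-w)$ is $w^{1/2}$ times a holomorphic function which does not vanish at $0$. Now $\mathcal A(u)=g^{[p]}(1+\cosh u)$, and $1+\cosh u$ has a double zero at $i\pi$. This gives (c), with $m=p+1$.

If $q$ is odd and $p$ is even, take $g(w)=f(w^{1/2})$, for which $g_1(0)=f'(0)\neq0$. Here $\mathcal A(u)=B(\cosh u)$, where

$$B(z)=\int_{\mathbb R^p}g^{[q]}\big((z+|X|^2)^2\big)\,dX\qquad\mathrm{Re}\,z>0$$

The derivative of order $p/2$ of $B$ is $(-\pi)^{p/2}g^{[q]}(z^2)$. Integrate (16) $p/2$ times in $z$, and note that $\cosh u$ has a simple zero at $i\pi/2$. This gives (c), with $m=q+1+p/2$.

*The contour.* Write $\lambda=x+iy$, with $x=y+O(1)$, and $u=u_1+iu_2$. By (a), (b) and the boundedness of $\mathcal A$ near $i\omega$, the real line in (A7) can be deformed into three pieces:

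- the half-line $i\omega+(-\infty,0]$;
- the segment $u_2=\omega+2u_1$, from $i\omega$ up to the height $u_2=\sigma^2y$;
- the horizontal half-line from there to the right.

Fix a small $\delta>0$. Consider first the two short segments which meet at $i\omega$, and on which $u_2-u_1\leq\omega+\delta$. On the chord joining their outer ends, $|e^{\lambda u}|=O(e^{-(\omega+\delta)y})$. The contribution of $\mathcal A_0$ is thus of this order. For the logarithmic term, swing both segments along the chord onto the ray of direction $-1+i$. The two determinations of the logarithm differ there by $2\pi i$. Watson's lemma gives

$$2\pi i\,m!\,\mathcal A_1(i\omega)\,(-\lambda)^{-m-1}e^{i\omega\lambda}(1+o(1))$$

which is the second term of (11).

The rest of the first half-line contributes $O(e^{-(\omega+\delta)y})$. On the rest of the segment, (b) bounds the integrand by

$$C\exp\left[-(\omega+u_1)\Big(y-\frac{u_1+u_2}{2\sigma^2}\Big)+Cu_1\right]$$

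For $\delta\leq u_1\leq8\omega$, this is $O(e^{-(\omega+\delta)y})$. For $u_1\geq8\omega$, it is $O(e^{-2\omega y})$, because $(u_1+u_2)/2\sigma^2\leq3y/4$. The segment has length $O(y)$, so these contributions are absorbed by the error in the second term.

On the last half-line, (b) applies uniformly, and

$$\mathcal A(u)e^{\lambda u}=c\,u^{-b}\,e^{\sigma^2(\lambda+\rho)^2/2}\,e^{-(u-\sigma^2(\lambda+\rho))^2/2\sigma^2}(1+o(1))$$

Here $u-\sigma^2(\lambda+\rho)$ is real, and ranges from $-\sigma^2y/2+O(1)$ to $+\infty$. The resulting Gaussian integral gives the first term of (11). ■
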